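# When Does Prior Information Pay for the Labels? Minimax Regret of Stream-based Active Learning with General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which rewards must be bought from an annotator. The price depends on the width and the significance level of a confidence interval that the learner sends with its request. For Lipschitz rewards, Song showed that this price does not change the order of the regret. We determine how far this phenomenon extends. For stochastic contexts we find, up to logarithmic factors, the worst-case minimax regret over reward classes with a given fat-shattering exponent, for every dimension of the context and arm spaces and every price in Song's model. The result gives a necessary and sufficient condition for the price to leave the regret exponent unchanged. A price quadratic in the width always satisfies the condition, but a linear price often does not. With linear prices, the regret of sparse linear bandits rises from $T^{1/2}$ to $T^{4/7}$, and that of linear bandits in Hilbert space rises from $T^{3/4}$ to $T^{16/21}$. On a Banach space of nontrivial type, a linear price leaves the exponent of linear bandits unchanged if and only if the space is finite-dimensional.

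## 1 Introduction

In stream-based active learning, the learner decides at each time whether the ground truth is worth its price. A constant price makes bandit problems polynomially harder: with finitely many arms, the regret grows from $T^{1/2}$ to $T^{2/3}$ [3, 4]. Related work limits or counts the queries [5, 6]. Song [1], followed by Song and Xu [2], proposed that the learner can lower the price by helping the annotator. It sends an interval $[a,b]$ that contains the expected reward with probability at least $1-\delta$, and pays $c[(b-a)^{\beta_1}+\eta\delta^{\beta_2}]$, where $\beta_1,\beta_2\ge1$. For Lipschitz rewards, these papers obtain the same order of regret as with free labels.

That conclusion uses a special property of Lipschitz bandits. The learner must in any case collect many rewards near each context, and their averages supply the intervals. Contextual bandits with a general reward class [7, 8] instead generalize between contexts that are far apart. For example, a recommender system may use a sparse model on a very large number of user features and never see two similar users. It may act well long before it can certify the reward of a particular user. Whether prior information still pays for the labels is then a different question, and the significance level, which contributes only a negligible term in [1], becomes essential.

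We answer this question for i.i.d. contexts. Let $d_X$ and $d_A$ be the covering dimensions of the context and arm spaces, where $d_X=\infty$ is allowed. Let the fat-shattering dimension of the reward class at scale $v$ be about $v^{-p}$, with $0\le p\le d_X$. Put $D=2+p+d_A$. With free labels, the worst-case regret is $T^{1-1/D}$. Define

$$\kappa=\min\Big\{\frac1D,\ \Big(\frac{2+p}{\beta_1}+\frac1{\beta_2}\Big)^{-1}\Big\},\qquad \lambda=\min\Big\{\frac1D,\ \frac{\beta_1}{2+d_X}\Big\},$$

$$\gamma_1=\frac1{1+D-D\kappa},\qquad \gamma_2=\frac{1+\lambda}{1+D},\qquad \gamma=\max\{\gamma_1,\gamma_2\}.\tag{1}$$

We prove that with priced labels the worst-case regret is $T^{1-\gamma}$, up to logarithmic factors. Hence the two exponents agree if and only if

$$\frac{2+p}{\beta_1}+\frac1{\beta_2}\le D\qquad\text{or}\qquad \beta_1D\ge 2+d_X.\tag{2}$$

The rate of [1] is the boundary case $p=d_X$. With finitely many arms and $\beta_1=1$, this is the only case in which (2) holds. The following table gives regret exponents for finitely many arms and $\beta_1=\beta_2=1$.

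| Reward class | Free labels | Priced labels |
|---|---|---|
| All Lipschitz functions on $[0,1]^d$ [1] | $(d+1)/(d+2)$ | $(d+1)/(d+2)$ |
| Hardest Lipschitz class on $[0,1]$ with $p=0$ | $1/2$ | $5/9$ |
| Sparse linear, in high dimension | $1/2$ | $4/7$ |
| Linear, on the unit ball of $\ell_2$ | $3/4$ | $16/21$ |

Our main contributions are the following.

- We give an algorithm with regret $T^{1-\gamma}$ for every such reward class (Theorem 1). It produces cheap intervals in one of two ways. It either fits the whole class and allows errors on a small fraction of contexts, or concentrates its queries in randomly chosen clusters.
- We prove a matching lower bound for all values of $(p,d_X,d_A,\beta_1,\beta_2)$ (Theorem 2). The difficulty is that the learner chooses which contexts to query, and may buy only the labels it can already predict. We construct perturbations that no query rule can avoid.
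- We show that the worst-case exponent is the true exponent of sparse linear bandits, and of linear bandits on every infinite-dimensional Banach space of nontrivial type (Theorem 3).

Several tools come from earlier work. Our estimator is a variant of the disagreement-based regression of Amortila, Cao and Krishnamurthy [9], who proved the corresponding error-quantile bound for finite classes. Arm sets that are correct on most contexts appear in [10]. The role of repeated covariates in confidence intervals for a regression function is studied in [11].

## 2 Problem Setup

### 2.1 Stream-based Active Learning Model

The context space $\mathcal X$ and the arm space $\mathcal K$ are metric spaces. The learner knows the horizon $T$ and a class $\mathcal F$ of functions $\mathcal X\times\mathcal K\to[0,1]$. An *instance* consists of an unknown context distribution $P$ and unknown reward distributions on $[0,1]$ whose mean function $\mu$ belongs to $\mathcal F$. We assume the usual measurability conditions. Slot $t$ proceeds as follows.

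1. A context $x_t\sim P$ arrives, independently of the past.
2. The learner selects an arm $k_t$ and a query decision $q_t\in\{0,1\}$.
3. If $q_t=1$, it sends $(a_t,b_t,\delta_t)$, pays $c_t=c[(b_t-a_t)^{\beta_1}+\eta\delta_t^{\beta_2}]$, and observes a fresh reward $r_t$ from the distribution of $(x_t,k_t)$. Otherwise it pays nothing and observes nothing.

Here $c,\eta>0$ and $\beta_1,\beta_2\ge1$ are fixed.

A lower bound requires a precise meaning for the claim that $(a_t,b_t,\delta_t)$ makes. A query *misses* if $\mu(x_t,k_t)\notin[a_t,b_t]$. Let $y_t$ indicate that slot $t$ contains a query that misses. Let $h^{t-1}$ be the history, including the learner's past random choices. An algorithm is **honest** if, on every instance, with probability at least $1-1/T$,

$$E[y_t\mid h^{t-1}]\le E[q_t\delta_t\mid h^{t-1}]\quad\text{for all }t\le T.\tag{3}$$

This implies the unconditional statement $E y_t\le E[q_t\delta_t]+1/T$. Conditioning on the history prevents a learner from understating $\delta_t$ on runs where it knows little and compensating on other runs. When $\beta_2=1$, our lower bounds need only the unconditional statement.

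### 2.2 Performance Evaluation

The regret is

$$R(T)=E\sum_{t=1}^T\Big[\sup_k\mu(x_t,k)-\mu(x_t,k_t)+q_tc_t\Big].$$

Let $R^*(\mathcal F,T)$ be the infimum over honest algorithms of the supremum of $R(T)$ over instances. Let $R^0(\mathcal F,T)$ be the minimax regret with free labels. We write $A\lesssim B$ if $A\le C(\ln T)^CB$ for all large $T$, where $C$ depends only on the fixed parameters. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

The fat-shattering dimension $\mathrm{fat}(v)$ is the largest number of context-arm pairs $z_i$ with the following property: there are thresholds $\tau_i$ such that, for every choice of signs $e_i$, some $f\in\mathcal F$ has $e_i(f(z_i)-\tau_i)\ge v$ for all $i$. We say that $\mathcal F$ **has dimensions $(p,d_X,d_A)$** if the following assumptions hold with some constant $C_0$.

**Lipschitz Assumption**: Each $f\in\mathcal F$ is 1-Lipschitz in each argument. For $0<\rho\le1$, the spaces $\mathcal X$ and $\mathcal K$ can be partitioned into at most $C_0\rho^{-d_X}$ and $C_0\rho^{-d_A}$ clusters of diameter at most $\rho$. If $d_X=\infty$, we drop the conditions on $\mathcal X$ and on continuity in the context.

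**Complexity Assumption**: $\mathrm{fat}(v)\le C_0v^{-p}\ln(2/v)$ for $0<v\le1$.

A finite arm set has $d_A=0$. The range of interest is $p\le d_X$, because the bound $T^{1-1/(2+d_X+d_A)}$ of [1] applies to all Lipschitz classes.

***Remark***: Some randomness in the contexts is necessary for general classes. Suppose that $x_1,\dots,x_T$ are fixed and distinct, and that $\mathcal F$ contains $\mu$ and every function $\mu+\frac14I\{x=x_t\}$. The request at slot $t$ has the same law under $\mu$ and under the $t$-th alternative. An interval shorter than $1/4$ misses under at least one of them. Thus

$$\Pr\{q_t=1,\ b_t-a_t<1/4\}\le2E[q_t\delta_t]+2/T.$$

Summing over $t$ shows that the expected cost under $\mu$ is at least a constant times the expected number of queries, minus $O(1)$. Prior information then saves only a constant factor.

## 3 Active Learning

### 3.1 Active Learning Algorithm

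The algorithm runs in *local mode* if $\gamma_2>\gamma_1$, and in *global mode* otherwise. In local mode $d_X<\infty$, since $\lambda=0$ gives $\gamma_2<\gamma_1$. In local mode we also have $\beta_1<2$, since $\beta_1\ge2$ gives $\gamma_1=1/D\ge\gamma_2$. We use the following notions.

- **Accuracy and epochs.** Let $\varepsilon=2^{-J}\in[T^{-\gamma},2T^{-\gamma})$, $n=\varepsilon^{-D}$ and $\alpha=n/T\le1$. Fix an $\varepsilon$-net $\mathcal K_\varepsilon$ of $K\le C_0\varepsilon^{-d_A}$ arms. Epoch $i=1,\dots,J$ has accuracy $v_i=2^{-i}$ and length $T_i=\lfloor\varepsilon T/(4v_i)\rfloor$. These lengths sum to at most $T/2$.

- **Covers.** A $v$-cover on a set of pairs is a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $v$ on all those pairs. By [12], any $\ell$ pairs admit a $v$-cover of log-size at most $C(1+\mathrm{fat}(v/8))\ln^2(2\ell/v)$. Hence, for $T^{-1/2}\le v\le1$, we can fix $\Lambda(v)\lesssim v^{-p}$ such that any set of at most $2KT$ pairs has a $v$-cover of size at most $T^{-6}e^{\Lambda(v)}$. All covers in the upper bound satisfy this size bound and are chosen without looking at the rewards on those pairs.

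- **Fitting rule.** Given labelled pairs $(z_j,r_j)$ and a $v$-cover $\mathcal C$, put $I(f,g)=\{j:|f(z_j)-g(z_j)|>4v\}$ and
$$\Phi(g,f)=\sum_{j\in I(f,g)}\operatorname{sign}\big(g(z_j)-f(z_j)\big)\Big(r_j-\frac{f(z_j)+g(z_j)}2\Big).$$
Say that $g$ *beats* $f$ if $|I(f,g)|\ge\Lambda(v)/v^2$ and $\Phi(g,f)\ge0$. The rule $\mathrm{Fit}(\mathcal C,v)$ returns a member of $\mathcal C$ that no member beats. If there is none, it returns an arbitrary member.

- **Active arms.** Initially $\mathcal A_1(x)=\mathcal K_\varepsilon$. Epoch $i$ produces an estimate $f_i$ and sets
$$\mathcal A_{i+1}(x)=\Big\{k\in\mathcal A_i(x):f_i(x,k)\ge\max_{k'\in\mathcal A_i(x)}f_i(x,k')-14v_i\Big\}.\tag{4}$$

- **Blocks and probes.** In global mode, each slot is a block. In local mode, epoch $i$ partitions $\mathcal X$ into clusters of diameter at most $\rho_i=\max\{v_i,T_i^{-1/(2+d_X)}\}$. The arrivals in each cluster are split, in order, into blocks of $\lfloor\rho_i^{-2}\rfloor$ slots, the last of which may be incomplete. In both modes a block has at most $v_i^{-2}$ slots. When a block opens, it independently receives a *probe* with probability $\alpha$. The probe is a uniformly random arm of $\mathcal K_\varepsilon$.

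- **Prior information.** In global mode, let $j$ be the number of earlier queries in the epoch. Put $u_j=j^{-\kappa/\beta_1}$. Let $g_j$ be the fit to these $j$ queries at accuracy $u_j$, using a cover on their pairs. Send
$$g_j(x_t,k_t)\pm7u_j,\qquad\delta_t=\min\{1,\ 16\Lambda(u_j)/(ju_j^2)\}.\tag{5}$$
In local mode, let $j$ be the number of earlier queries in the block, and let $\bar r$ be their average reward. Send
$$\bar r\pm\big(\rho_i+\sqrt{3\ln T/j}\big),\qquad\delta_t=0.\tag{6}$$
In either mode, if $j=0$, send $[0,1]$ with $\delta_t=0$.

**Algorithm 1** Elimination with Block Probes

1. For each epoch $i=1,\dots,J$:
   1. In each of its $T_i$ slots, observe $x_t$ and find the block of the slot.
   2. If the block has a probe and the probe is in $\mathcal A_i(x_t)$, select it and query, sending (5) or (6). Otherwise select the first arm of $\mathcal A_i(x_t)$ and do not query.
   3. At the end of the epoch, take a $v_i$-cover $\mathcal C_i$ on all pairs $(x_t,k)$ with $t$ in the epoch and $k\in\mathcal K_\varepsilon$. Compute $f_i=\mathrm{Fit}(\mathcal C_i,v_i)$ from the queries of the epoch, and apply (4).
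2. In the remaining slots, select an arm of $\mathcal A_{J+1}(x_t)$ and do not query.

### 3.2 Regret Analysis

We first bound the number of large errors of the fitting rule. We then bound the reward loss and the query cost separately.

**Lemma 1**: Let the pairs $z_j$ be fixed, let the rewards be independent with means $\mu(z_j)$, and let $\mathcal C$ be a $v$-cover on these pairs. With probability at least $1-T^{-6}$, the function $f=\mathrm{Fit}(\mathcal C,v)$ satisfies $|f(z_j)-\mu(z_j)|>5v$ for fewer than $\Lambda(v)/v^2$ indices.

*Proof.* Choose $g\in\mathcal C$ within $v$ of $\mu$ on the pairs. Each term of $\Phi(g,f')$ has mean at least $2v-v=v$ and range of length 1. If $|I(f',g)|\ge\Lambda(v)/v^2$, Hoeffding's inequality gives $\Pr\{\Phi(g,f')\le0\}\le e^{-2\Lambda(v)}$.

Take a union bound over $f'\in\mathcal C$. Outside the exceptional event, $g$ beats every such $f'$. Moreover $g$ is unbeaten, because $\Phi(f',g)=-\Phi(g,f')$. The output $f$ is therefore unbeaten, so $|I(f,g)|<\Lambda(v)/v^2$. Outside $I(f,g)$ we have $|f-\mu|\le5v$. □

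For a finite set $\xi$ of pairs, write $e_f(\xi)=\max_{z\in\xi}|f(z)-\mu(z)|$. The next lemma is the symmetrization argument used for margin bounds [13].

**Lemma 2**: Let $\xi,\xi_1,\dots,\xi_\ell$ be i.i.d. nonempty sets of at most $K$ pairs, with $\ell\le T$. Let $L\ge2\Lambda(v)$. With probability at least $1-2T^{-6}$, every $f\in\mathcal F$ that has $e_f(\xi_j)>5v$ for at most $L$ indices satisfies $\Pr_\xi\{e_f(\xi)>7v\}\le8L/\ell$.

*Proof.* Suppose that some $f$ violates the claim, and draw an independent sample $\xi'_1,\dots,\xi'_\ell$. By Chebyshev's inequality, with probability at least $1/2$, at least $4L$ of the new sets have $e_f>7v$. A $v$-cover on both samples then contains a function $g$ for which $e_g>6v$ on at most $L$ old sets and on at least $4L$ new sets.

Condition on the unordered pairs $\{\xi_j,\xi_j'\}$, which fixes the cover, and swap each pair independently at random. Fix $g$, and let $U$ be the total number of sets with $e_g>6v$. The event above requires $U\ge4L$, and requires the new count to exceed the old count by at least $U-2L\ge U/2$. This difference is a sum of at most $U$ independent signs. The probability is therefore at most $e^{-U/8}\le e^{-\Lambda(v)}$. A union bound over the cover finishes the proof. □

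Say that epoch $i$ *errs at* $x$ if $|f_i(x,k)-\mu(x,k)|>7v_i$ for some $k\in\mathcal A_i(x)$. Let $\pi_i$ be the $P$-measure of these contexts.

**Lemma 3**: In either mode, $v_i\pi_i\lesssim\varepsilon$ with probability at least $1-4T^{-6}$.

*Proof.* Write $v=v_i$ and $\Lambda=\Lambda(v)$. Condition on the earlier epochs and on the contexts of epoch $i$. For $g\in\mathcal C_i$, let $H(g)$ count the pairs $(t,k)$ with $t$ in the epoch, $k\in\mathcal A_i(x_t)$ and $|g(x_t,k)-\mu(x_t,k)|>5v$. Let $H'(g)$ count those that are queried.

The variable $H'(g)$ has mean $\alpha H(g)/K$. It is a sum of independent contributions of the blocks, each in $[0,v^{-2}]$. If $H(g)\ge L:=8K\Lambda/(\alpha v^2)$, the Chernoff bound gives $\Pr\{H'(g)<4\Lambda/v^2\}\le e^{-\Lambda}$. We take a union bound over $\mathcal C_i$.

Given the probes as well, the queried pairs are fixed. Lemma 1 gives $H'(f_i)<\Lambda/v^2$, and hence $H(f_i)<L$, except with total probability $2T^{-6}$.

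Now condition only on the earlier epochs, and apply Lemma 2 to the sets $\{x_t\}\times\mathcal A_i(x_t)$. Since $T_i\ge\varepsilon T/(8v)$,

$$v\pi_i\le\frac{8Lv}{T_i}\le\frac{512K\Lambda}{n\varepsilon}\lesssim\varepsilon^{-d_A-p+D-1}=\varepsilon.\qquad\square$$

**Lemma 4**: Algorithm 1 is honest for all large $T$, and its expected query cost is $\lesssim\varepsilon T$.

*Proof.* Fix an epoch $i$ and condition on the earlier epochs. There are only $O(\ln T)$ epochs, so it suffices to bound the cost of each.

*Global mode.* If the epoch were continued indefinitely, its queried pairs would be i.i.d. with some law $\nu$. Apply Lemma 1 to the first $j$ of them. Then apply Lemma 2 with singleton sets and $L=2\Lambda(u_j)/u_j^2$. With probability at least $1-3T^{-5}$, for all $1\le j\le T$,

$$\nu\{|g_j-\mu|>7u_j\}\le16\Lambda(u_j)/(ju_j^2).$$

Given $h^{t-1}$ and $q_t=1$, the current pair has law $\nu$, while $g_j$ and $\delta_t$ are fixed. This proves (3).

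By the definition of $\kappa$, we have $\delta_t\lesssim j^{\kappa(2+p)/\beta_1-1}\le j^{-\kappa/\beta_2}$. Thus the query (5) costs $\lesssim j^{-\kappa}$. The expected number of queries in the epoch is at most $\alpha T=n$. By Jensen's inequality, their expected cost is

$$\lesssim n^{1-\kappa}=\varepsilon\cdot\varepsilon^{-1/\gamma_1}\le\varepsilon T.$$

*Local mode.* Condition also on the contexts and probes of the epoch. By Hoeffding's inequality, with probability at least $1-2T^{-5}$, every running average of $j$ rewards in a block is within $\sqrt{3\ln T/j}$ of its mean. All queries in a block use the same arm and the same cluster. If the averages so far are accurate, (6) therefore covers the expected reward whichever context arrives next. This proves (3).

Since $j\le\rho_i^{-2}$ and $\beta_1<2$, a block with a probe costs $\lesssim\sum_{j\le\rho_i^{-2}}j^{-\beta_1/2}\lesssim\rho_i^{\beta_1-2}$. The number of blocks is at most $2T_i\rho_i^2+C_0\rho_i^{-d_X}\lesssim T_i\rho_i^2$. The expected cost is therefore

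$$\lesssim\alpha T_i\rho_i^{\beta_1}\le T_iv_i+\alpha T^{1-\lambda}\le\varepsilon T+\varepsilon\cdot\varepsilon^{-(1+D)}T^{-\lambda}\le2\varepsilon T.$$

The last step uses $\varepsilon\ge T^{-\gamma_2}$. □

**Theorem 1**: Every class $\mathcal F$ with dimensions $(p,d_X,d_A)$ satisfies

$$R^*(\mathcal F,T)\lesssim T^{1-\gamma}\qquad\text{and}\qquad R^0(\mathcal F,T)\lesssim T^{1-1/D}.$$

The hidden factors depend polynomially on $C_0$.

*Proof.* Suppose that none of the epochs $1,\dots,l$ errs at $x$. By (4), the best arm of $\mathcal K_\varepsilon$ at $x$ belongs to $\mathcal A_{l+1}(x)$, and every arm of this set has expected reward within $28v_l$ of it. The active sets are nested. Considering the first epoch that errs at $x$, if there is one, we find that every arm of $\mathcal A_i(x)$ loses at most

$$\varepsilon+56v_i+56\sum_{l<i}v_l\,I\{\text{epoch }l\text{ errs at }x\}.$$

By Lemma 3, the expectation of this quantity at a fresh context is $\lesssim v_i+\varepsilon$. The same holds after the last epoch, with $v_{J+1}=\varepsilon/2$. The total reward loss is thus $\lesssim\sum_{i\le J}T_iv_i+\varepsilon T\lesssim\varepsilon T$. Adding the cost from Lemma 4 gives the first bound.

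The analysis of the reward loss needs only $\varepsilon\ge T^{-1/D}$. Taking $\varepsilon$ of this order gives the second bound. □

### 3.3 A Lower Bound

We now assume that the spaces attain their dimensions. That is, there is $c_0\in(0,1]$ such that, for all small $\rho$, the space $\mathcal X$ contains at least $c_0\rho^{-d_X}$ points at mutual distances at least $2\rho$, and $\mathcal K$ contains at least $\max\{2,c_0\rho^{-d_A}\}$ such points. If $d_X=\infty$, we assume that $\mathcal X$ contains an infinite 1-separated set.

The hard instances have two parts. Small differences between arms force the learner to buy many labels. Larger but rare perturbations, common to all arms, make those labels expensive.

The parameters of this subsection are chosen anew. For a small $\varepsilon$, put

$$m=\lceil\log_2T\rceil+2,\quad K=\max\{2,\lceil c_0\varepsilon^{-d_A}\rceil\},\quad G=\lceil(16m\varepsilon)^{-p}\rceil,\quad n=\Big\lfloor\frac{KG}{96\varepsilon^2}\Big\rfloor.$$

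Then $n\asymp\varepsilon^{-D}$. Choose $2\varepsilon$-separated arms $k^1,\dots,k^K$, and let $\varphi_j(k)=(1-\|k-k^j\|/\varepsilon)_+$ and $\varphi_0=0$.

Let the contexts be uniform on $M$ points, divided into $G$ equal groups, and write $g(x)$ for the group of $x$. For $\sigma\in\{0,\dots,K\}^G$, consider Bernoulli rewards with means

$$\mu(x,k)=\tfrac12+\varepsilon\varphi_{\sigma_{g(x)}}(k)+\psi(x),\qquad0\le\psi\le\tfrac18,\quad\varepsilon\le\tfrac18.\tag{7}$$

For two means in $[1/2,3/4]$ at distance $\Delta$, both the KL divergence and the $\chi^2$ divergence are at most $6\Delta^2$. We draw the coordinates of $\sigma$ independently. Each is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,K\}$.

The next lemma adapts the standard bandit lower bound [14].

**Lemma 5**: Fix $\psi$. If an algorithm has expected reward loss at most $\varepsilon T/16$ for every $\sigma$, then, for random $\sigma$, it makes at least $n$ queries with probability at least $1/16$.

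*Proof.* Truncate the algorithm so that, after its $n$-th query, it selects a fixed arm and never queries. Let $\Pr_{g,j}$ be the law of the truncated run given $\sigma_g=j$. Let $Q_{g,j}$ count its queries in group $g$ with $\varphi_j(k_t)>0$.

Since $\Pr\{\sigma_g=0\}=1/2$, we have $\sum_{g}\sum_{j\ge1}E_{g,0}Q_{g,j}\le2n$. The chain rule gives $\mathrm{KL}(\Pr_{g,0}\|\Pr_{g,j})\le6\varepsilon^2E_{g,0}Q_{g,j}$. By Pinsker's and Jensen's inequalities, the total variation distance between these laws, averaged over $g$ and $j\ge1$, is at most $\sqrt{6\varepsilon^2n/(KG)}\le1/4$.

The context $x_t$ is independent of the history, and at most one $\varphi_j$ is positive at any arm. Hence the average of $\Pr_{g,j}\{\varphi_j(k_t)>0\mid g(x_t)=g\}$ is at most $1/K+1/4\le3/4$. The truncated algorithm therefore loses at least $\varepsilon T/8$ in expectation.

Its loss never exceeds $\varepsilon T$, and it agrees with the original algorithm unless $n$ queries are made. So $\varepsilon T/8\le\varepsilon T/16+\varepsilon T\Pr\{n\text{ queries are made}\}$. □

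**The first family.** Take $\varepsilon=T^{-1/D}/m^2$, $M=G$ and $\psi=0$. Then $n>T$ for large $T$. By Lemma 5, every algorithm has regret $\gtrsim T^{1-1/D}$ on this family, even with free labels.

**The second family.** Suppose that $\gamma<1/D$. Then $\kappa,\lambda<1/D$, so both equal the second expressions in their definitions. Set

$$\varepsilon=T^{-\gamma},\qquad W=(\varepsilon^{1+D}T)^{1/\beta_1},\qquad w=W/m.$$

Thus $nW^{\beta_1}\asymp\varepsilon T$, and $n\le T$ for large $T$. From $\gamma\ge\gamma_1$ we get $W^{\beta_1}\le\varepsilon^{D\kappa}$. From $\gamma\ge\gamma_2$ we get $W^{\beta_1}\le T^{-\lambda}$. These give

$$W^{-(2+p)}\ge\varepsilon^{-D}W^{\beta_1/\beta_2},\qquad TW^{2+d_X}\le1\ \ (\text{if }d_X<\infty).\tag{8}$$

In particular, $W$ decreases polynomially in $T$. Also $W\ge W^{\beta_1}=\varepsilon T^{1-\gamma D}$, so $w/\varepsilon\to\infty$. Define

$$B=\lfloor1/(6w^2)\rfloor,\qquad s=\lceil(16W)^{-p}\rceil,\qquad N=\lceil2mn/B\rceil+2s,$$

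and let $M$ be the least multiple of $G$ that is at least $128TN/n$. For large $T$ we have $s\le G\le n/B$. It follows that

$$N\le5mn/B,\qquad N\le M=O(TW^2/m),\qquad M\le T.\tag{9}$$

We use the usual random construction of a disperser [15]. Write $[N]=\{1,\dots,N\}$.

**Lemma 6**: The $M$ contexts can be assigned sets $\Gamma(x)\subseteq[N]$ of size at most $m$ so that every $Z\subseteq[N]$ with $|Z|\le N/2$ contains $\Gamma(x)$ for fewer than $N$ contexts.

*Proof.* Form each $\Gamma(x)$ from $m$ independent uniform indices. A union bound over $Z$ and over sets of $N$ contexts bounds the failure probability by $2^NM^N2^{-mN}<1$. □

The second family consists of the instances (7) with

$$\psi(x)=w\,|S\cap\Gamma(x)|,\qquad S\subseteq[N],\quad|S|\in\{s-1,s\}.$$

Deciding whether an index belongs to $S$ takes about $B$ labels involving that index. Lemma 6 ensures that, during the first $n$ queries, almost every arriving context involves an index with fewer labels than this.

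**Lemma 7**: Every honest algorithm has regret $\gtrsim\varepsilon T$ on some instance of the second family.

*Proof.* Let $R$ be its largest regret on the family. Call the first $n$ queries *early*. Call a query *wide* if $b_t-a_t\ge w$. On every instance, the expected number of wide queries is at most $R/(cw^{\beta_1})$.

Whether a query at slot $t$ would be early is determined by $h^{t-1}$. By (3) and Hölder's inequality, the expected number of early misses on every instance is at most

$$1+E\sum_{t\text{ early}}\delta_t\ \le\ \bar y:=1+n\Big(\frac R{c\eta n}\Big)^{1/\beta_2}.\tag{10}$$

This is the only use of honesty. If $\beta_2=1$, the unconditional statement in Section 2.1 gives the same bound $\bar y$.

If $R>\varepsilon T/16$, or $R/(cw^{\beta_1})>n/128$, or $\bar y>n/128$, then $R\gtrsim\varepsilon T$ and we are done. Assume that none of these holds.

*Step 1: many early queries involve a little-tested index.* Fix $S'$ of size $s-1$, and run the algorithm on $(\sigma,S')$ with random $\sigma$. An index $j$ is *fresh* at slot $t$ if $j\notin S'$ and fewer than $B$ previous early queries had $j\in\Gamma(x)$.

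The set of indices that are not fresh is determined by the history. Its size is at most $s+mn/B\le N/2$. By Lemma 6, the expected number of slots in which $\Gamma(x_t)$ has no fresh index is at most $TN/M\le n/128$.

By Lemma 5, the expected number of early queries is at least $n/16$. Discard those that are wide, those that miss, and those with no fresh index. In expectation, at least $n/16-3n/128\ge n/32$ remain.

For $j\notin S'$ and $1\le\ell\le B$, let $\mathcal E_{j,\ell}$ be the event that the $\ell$-th early query with $j\in\Gamma(x_t)$ exists, is not wide, and covers $\mu_{\sigma,S'}(x_t,k_t)$. Each remaining query accounts for a different one of these events. Hence

$$E_\sigma\sum_{j,\ell}\Pr\nolimits_{\sigma,S'}(\mathcal E_{j,\ell})\ge n/32.\tag{11}$$

*Step 2: adding the index turns these queries into misses.* Fix $\sigma,j,\ell$. Stop the run just before the reward of the query in $\mathcal E_{j,\ell}$ is revealed, or after the $n$-th query, or at time $T$, whichever comes first. The stopped run determines $\mathcal E_{j,\ell}$. It contains fewer than $B$ rewards whose laws differ between $S'$ and $S'\cup\{j\}$.

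Let $V$ be the likelihood ratio of the stopped run under $S'$ relative to $S'\cup\{j\}$. Under $S'\cup\{j\}$, each differing reward multiplies the conditional second moment of the running ratio by at most $1+6w^2$. Therefore $EV^2\le(1+6w^2)^B<3$. By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_{\sigma,S'\cup\{j\}}(\mathcal E_{j,\ell})\ge\tfrac13\Pr\nolimits_{\sigma,S'}(\mathcal E_{j,\ell})^2.$$

Under $S'\cup\{j\}$, the query in $\mathcal E_{j,\ell}$ misses. Indeed, its interval is shorter than $w$ and contains a point exactly $w$ below the true mean.

Let $Y_j$ count the early misses with $j\in\Gamma(x_t)$. There are at most $NB$ pairs $(j,\ell)$, so (11) and another application of Cauchy–Schwarz give

$$\sum_{j\notin S'}E_\sigma E_{\sigma,S'\cup\{j\}}Y_j\ge\frac{n^2}{3072NB}.\tag{12}$$

*Step 3: averaging over the perturbations.* Sum (12) over all $S'$ of size $s-1$. The left side becomes $\sum_{|S|=s}\sum_{j\in S}E_\sigma E_{\sigma,S}Y_j$. Each miss is counted in at most $m$ of the $Y_j$, so this sum is at most $\binom Nsm\bar y$. Using $\binom N{s-1}/\binom Ns\ge s/N$, then (9) and (8), we obtain

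$$\bar y\ge\frac{sn^2}{3072\,mN^2B}\gtrsim sB\gtrsim W^{-(2+p)}\gtrsim nW^{\beta_1/\beta_2}.$$

In particular $\bar y\to\infty$, so $\bar y-1\ge\bar y/2$ for large $T$. The definition of $\bar y$ in (10) now gives $R\gtrsim nW^{\beta_1}\asymp\varepsilon T$. □

**Theorem 2**: Let $0\le p\le d_X\le\infty$, with $p$ finite, and let the spaces attain their dimensions. There is a class $\mathcal F$ with dimensions $(p,d_X,d_A)$, not depending on $T$, such that

$$R^*(\mathcal F,T)\asymp T^{1-\gamma}\qquad\text{and}\qquad R^0(\mathcal F,T)\asymp T^{1-1/D}.$$

*Proof.* Put $\rho=\varepsilon$ for the first family and $\rho=2W$ for the second. In both cases $0\le\mu-1/2\le\rho$.

For large $T$, we can place the $M$ contexts at $2\rho$-separated points of $\mathcal X$. For the first family this follows from $M=G$ and $p\le d_X$. For the second, (8) and (9) give $M=O(W^{-d_X}/m)$ when $d_X<\infty$. There is no restriction when $d_X=\infty$.

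Around each chosen point $x^\circ$, define

$$\mu(x,k)=\tfrac12+\big(1-\|x-x^\circ\|/\rho\big)_+\big(\mu(x^\circ,k)-\tfrac12\big),$$

and put $\mu=1/2$ outside these balls. The resulting functions are 1-Lipschitz in each argument. Let $\mathcal F$ be the union, over all large $T$, of the first family and, if $\gamma<1/D$, the second family. Lemmas 5 and 7 give the lower bounds.

It remains to check the Complexity Assumption. Fix $v$. A family with $\rho\le v$ is uniformly within $v$ of the constant $1/2$. Since $\rho$ decreases polynomially in $T$, only polynomially many families in $1/v$ have $\rho>v$, and they all have $\ln T=O(\ln(2/v))$.

In each such family, the number of choices of $\psi$ is either one or at most $(N+1)^s$ with $s=O(v^{-p})$. If $\varepsilon\le v$, a uniform $v$-cover can ignore $\sigma$. If $\varepsilon>v$, there are $(K+1)^G$ choices of $\sigma$, with $G=O(v^{-p})$. Both $N$ and $K$ are at most polynomial in $T$. Hence $\mathcal F$ has a uniform $v$-cover of log-size $O(v^{-p}\ln(2/v))$, and the same bound holds for $\mathrm{fat}(2v)$. Theorem 1 gives the upper bounds. □

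Since $\gamma=1/D$ exactly when $\kappa=1/D$ or $\lambda=1/D$, Theorems 1 and 2 establish criterion (2).

### 3.4 Linear Rewards

The hard instances lie inside standard linear models. Fix a finite number of arms, at least two. A context is a list of feature vectors $x(k)$, and $\mu(x,k)=(1+\langle\theta,x(k)\rangle)/2$. For $d_X=\infty$ and $d_A=0$, formula (1) becomes

$$\gamma(p)=\Bigg(3+p-\min\Big\{1,\ \Big(\frac1{\beta_1}+\frac1{(2+p)\beta_2}\Big)^{-1}\Big\}\Bigg)^{-1}.$$

A real Banach space $\mathcal B$ has *type* $q'\in[1,2]$ if $E\|\sum_ie_iu_i\|\le C(\sum_i\|u_i\|^{q'})^{1/q'}$ for all finite families of vectors $u_i$, where the $e_i$ are independent random signs. Let $q$ be the supremum of its types. The type is *nontrivial* if $q>1$. The Maurey–Pisier theorem [16] implies that an infinite-dimensional $\mathcal B$ contains, for every $\ell$, a subspace 2-isomorphic to $\ell_q^\ell$.

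**Theorem 3**:

(a) Let the features range over $[-1,1]^d$, where $T\le d\le T^{O(1)}$. Let $\theta$ range over the vectors with $\|\theta\|_1\le1$ and at most $s_0$ nonzero entries, for a fixed $s_0\ge2$. Then $R^*\asymp T^{1-\gamma(0)}$ and $R^0\asymp T^{1/2}$.

(b) Let the features and $\theta$ range over the unit balls of $\mathcal B$ and its dual. Suppose that $\mathcal B$ is infinite-dimensional with $q>1$, and put $p=q/(q-1)$. Then $R^*=T^{1-\gamma(p)+o(1)}$ and $R^0=T^{1-1/(2+p)+o(1)}$.

*Proof.* For the lower bounds we embed the two families with $K=2$ and $\varphi_j(k)=I\{k=j\}$. For the first family, take $N=0$ and $S=\Gamma(x)=\emptyset$.

(a) The class has a uniform $v$-cover of size $(Cd/v)^{s_0}$. Theorem 1 therefore applies with $p=0$ and $C_0=O(\ln T)$.

For the lower bounds, $p=0$ gives $G=s=1$. Let $x(k)$ be the indicator vector of $\Gamma(x)\cup\{N+k\}$ for $k\le2$, and of $\Gamma(x)$ for the other arms. Let $\theta$ equal $2w$ on $S$, equal $2\varepsilon$ at coordinate $N+\sigma$ if $\sigma\ne0$, and vanish elsewhere. This realizes (7) with at most two nonzero entries, in dimension $N+2\le T$.

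(b) The upper bounds follow Gurvits's argument [17]. Suppose that $\ell$ features $u_i$ are shattered at scale $v$. Averaging over the signs gives $2v\ell\le E\|\sum_ie_iu_i\|\le C\ell^{1/q'}$ for every $1<q'<q$. Thus the Complexity Assumption holds with every exponent larger than $p$. Theorem 1 and the continuity of $\gamma(p)$ give the upper bounds.

For the lower bounds, the Maurey–Pisier theorem gives vectors $u_i$ in the unit ball, indexed by $[N]\cup([G]\times\{1,2\})$, with $\|\sum_ia_iu_i\|\ge\|a\|_q/2$. By the Hahn–Banach theorem, every vector $\tau$ with $\|\tau\|_p\le1/2$ equals $(\langle\theta,u_i\rangle)_i$ for some $\|\theta\|\le1$. Put

$$x(k)=\frac1{2m}\Big(\sum_{j\in\Gamma(x)}u_j+u_{g(x),k}\Big),$$

omitting the last term for $k>2$. Let $\tau$ equal $4mw$ on $S$, equal $4m\varepsilon$ at each index $(g,\sigma_g)$ with $\sigma_g\neq0$, and vanish elsewhere. Since $p\ge2$, for large $T$,

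$$\|\tau\|_p^p\le s(4W)^p+G(4m\varepsilon)^p\le4\cdot4^{-p}\le2^{-p}.$$

For the first family, the term involving $W$ is absent. This realizes (7), and Lemmas 5 and 7 apply. □

For $\beta_1=\beta_2=1$ we have $\gamma(0)=3/7$ and $\gamma(2)=5/21$. These give the rates $T^{4/7}$ and $T^{16/21}$.

***Remark***: If $\mathcal B$ is finite-dimensional, the algorithm of Abbasi-Yadkori, Pál and Szepesvári [18] maintains confidence ellipsoids that all contain $\theta$ with probability at least $1-1/T$. Its reward loss and the sum of its interval widths are both $\lesssim\sqrt T$. Sending these intervals, clipped to $[0,1]$, with $\delta_t=0$ is honest and gives $R^*\asymp R^0\asymp\sqrt T$. In infinite dimension, $\beta_1=1$ gives $\gamma(p)<1/(2+p)$ for every $\beta_2$. Hence, among Banach spaces of nontrivial type, a price linear in the width preserves the regret exponent exactly for the finite-dimensional ones.

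## 4 Conclusions

We determined the worst-case regret of contextual bandits with interval-priced queries for general reward classes and stochastic contexts. Accuracy $\varepsilon$ requires about $n=\varepsilon^{-D}$ labels. Their average price can be reduced to $n^{-\kappa}$ by accepting rare misses, or to $T^{-\lambda}$ by querying in clusters. No honest algorithm improves on the better of the two resulting regret bounds by more than logarithmic factors. Prior information pays for the labels exactly under condition (2), which fails for standard high-dimensional linear models when the price is linear in the width.

Two limitations remain. A particular class can be easier than the worst class with the same dimensions, as finite-dimensional linear models show. Also, Algorithm 1 searches over covers of the reward class, and we make no claim about its computational efficiency.
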